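# Weighted angle Radon transform: Efficient estimation via a single coordinate

Claude

*Autonomous unpublished manuscript*

Hohmann and Holzmann (2015) determined the exact asymptotic minimax risk of limited angle tomography in Gaussian white noise, and proved that a projection estimator attains it adaptively. We give a short proof of their theorem under the same assumptions and with the same constants. The lower bound comes from two parameters which differ in the sign of one coordinate, together with the Cauchy–Schwarz inequality. Pinsker's theory is not needed. We also prove the two analytic results through which the theorem applies to tomography: the singular value decomposition for a general weight on the angle, and the exact exponential rate of the smallest singular values. These proofs use only textbook formulas for orthogonal polynomials in one variable.

*Keywords:* limited angle problem, minimax constant, Radon transform, singular value decomposition, two-point method

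*MSC2020 Classification:* 62G05, 62C20, 44A12

## 1. Introduction

When a range of directions is missing from a tomographic scan, smooth images can be recovered only at a logarithmic rate. Hohmann and Holzmann (2015), HH for short, found this rate together with its exact constant. The purpose of this note is to show that their result has an elementary proof.

Identify the plane with $\mathbb C$. For an integrable function $f$ on the closed unit disc $B_1(0)$, let
$$
\mathrm Rf(\varphi,s)=\int_{|t|\le\sqrt{1-s^2}}f\big(e^{i\varphi}(s+it)\big)\,dt,\qquad |\varphi|\le\pi/2,\ |s|\le1 .
$$
We regard $\mathrm R$ as a map from $L_2(\mu_2)$ to $L_2(\mu_1)$, where $d\mu_2=w_2\,dx\,dy$, $d\mu_1=\lambda(\varphi)w_1(s)\,d\varphi\,ds$, and
$$
w_1(s)=\frac{\sqrt\pi\,\Gamma(\gamma+1/2)}{\Gamma(\gamma+1)}(1-s^2)^{1/2-\gamma},\qquad
w_2(z)=\frac\pi\gamma(1-|z|^2)^{1-\gamma},\qquad \gamma>0 .
$$
The weight $\lambda\ge0$ is integrable and has positive integral. In the limited angle problem, $\lambda=\mathbf 1_{[-\eta,\eta]}$ with $0<\eta<\pi/2$.

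### Earlier work

1. *Lower bounds.* Building on Golubev and Khasminskii (1999), HH use a product prior whose amplitudes solve Pinsker's problem in a surrogate model. This calls for a Bayes risk inequality, a bound on the fourth powers of the amplitudes, and an asymptotic solution of Pinsker's equation (their Lemmas A.1–A.4 and the accompanying proof). We replace all of these by the two-point method with the Hellinger affinity, which goes back to Le Cam (1973).

   It is known from density deconvolution that two points can give an exact constant when the bias dominates, see Butucea and Tsybakov (2004, Section 5.1). Sharp adaptation at logarithmic rates was obtained in that field by Efromovich (1997). For limited angle data under Wasserstein loss, Cholaquidis (2026) derives rates, without exact constants, from a two-point bound and a Remez inequality.

2. *The singular value decomposition (SVD).* For $\lambda=1$ the SVD is due to Davison (1981) and Louis (1984). Mishra, Monard and Zou (2022) rederive it by intertwining differential operators. The connection with Toeplitz matrices appears in Davison (1983). For general $\lambda$, HH diagonalize $\mathrm{RR}^*$ in two stages, importing theorems of Davison and of Davison and Grünbaum (1981). We instead use an identity of Marr (1974), whose proof in Xu (2007, Proposition 5.3) carries over from $\gamma=1$ to all $\gamma>0$. See also Xu, Tischenko and Hoeschen (2006) for weighted projections. The weight $\lambda$ then enters through a single Gram matrix.

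3. *Small eigenvalues.* HH rely on the asymptotics of Slepian (1978). Only the exponent matters, and we obtain it from Chebyshev polynomials. Relating small eigenvalues of moment matrices to the growth of polynomials is a classical idea, see Widom and Wilf (1966). So is the substitution which we use to pass from an arc to an interval, see Videnskii (1960).

### Main results and structure of the note

Section 2 sets up the sequence model and describes the singular values. Section 3 states the main result, Theorem 3.1 of HH, and its consequences for tomography, which are their Corollaries 3.2 and 3.3. After some concluding remarks in Section 4, the proofs follow in Appendix A. Appendix B proves the SVD, their Theorem B.3. None of the works discussed above is used in the proofs.

## 2. The Gaussian sequence model

### 2.1. Observations, ellipsoids and risk

For real $h\in L_2(\mu_1)$ we observe $Y(h)=\langle \mathrm Rf,h\rangle_{\mu_1}+\varepsilon W(h)$, where $W$ is Gaussian white noise on $L_2(\mu_1)$. Theorem B.1 provides an SVD $\{\Psi_{m,l},\Phi_{m,l},\sigma_{m,l}\}_{m\ge l\ge0}$ of $\mathrm R$ with real singular functions. The statistics $Y_{m,l}=Y(\Phi_{m,l})/\sigma_{m,l}$ are sufficient, and with $\theta_{m,l}=\langle f,\Psi_{m,l}\rangle_{\mu_2}$ they satisfy
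$$
Y_{m,l}=\theta_{m,l}+\varepsilon\sigma_{m,l}^{-1}\zeta_{m,l},\qquad \sigma_{m,0}\ge\dots\ge\sigma_{m,m}>0, \tag{1}
$$
where the $\zeta_{m,l}$ are independent and standard normal. For $\kappa,L>0$, put
$$
\begin{aligned}
\Theta_1&=\Big\{\theta:\sum_{m\ge l\ge0}(m+1)^{2\kappa}\theta_{m,l}^2\le L\Big\},\\
\Theta_2&=\Big\{\theta:\sum_{m\ge l\ge0}(m-l+1)^{2\kappa}(l+1)^{2\kappa}\theta_{m,l}^2\le L\Big\}.
\end{aligned}
$$
Then $\Theta_2\subset\Theta_1$, because $(m-l+1)(l+1)\ge m+1$. We write
$$
R_\varepsilon(\hat\theta,\theta)=\mathrm E_\theta\|\hat\theta-\theta\|^2,\qquad r_\varepsilon(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}R_\varepsilon(\hat\theta,\theta),
$$
where the infimum runs over all estimators. The projection estimator $\hat\theta^{M}$ has coordinates $Y_{m,l}$ for $m\le M$ and $0$ for $m>M$.

### 2.2. The singular values

Let $h_{m,j}(\varphi)=e^{i(2j-m)\varphi}$ for $0\le j\le m$. The Toeplitz matrix $\mathrm A_m$ of $\lambda$ has entries $\pi^{-1}\int e^{-2i(j-k)\varphi}\lambda(\varphi)\,d\varphi$ for $0\le j,k\le m$. Equivalently,
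$$
v^*\mathrm A_mv=\frac1\pi\int_{-\pi/2}^{\pi/2}\Big|\sum_{j=0}^mv_jh_{m,j}(\varphi)\Big|^2\lambda(\varphi)\,d\varphi,\qquad v\in\mathbb C^{m+1}. \tag{2}
$$
Its smallest eigenvalue $\alpha_m$ is positive, since a nonzero trigonometric polynomial has only finitely many zeros in the interval. With $(x)_n=\Gamma(x+n)/\Gamma(x)$, set
$$
a_n=\frac{(\gamma)_n}{n!},\qquad b_n=\frac{(2\gamma)_n}{n!},\qquad c_{m,j}=\frac{a_ja_{m-j}}{b_m},\qquad \mathrm C_m=\operatorname{diag}(c_{m,0},\dots,c_{m,m}).
$$
By Theorem B.1, the numbers $\sigma_{m,l}^2/\pi$ are the eigenvalues of
$$
\mathrm G_m=\mathrm C_m^{1/2}\mathrm A_m\mathrm C_m^{1/2},
$$
which is similar to $\mathrm C_m\mathrm A_m$. In particular,
$$
\frac{\sigma_{m,m}^2}{\pi}=\min_{v\ne0}\frac{v^*\mathrm A_mv}{v^*\mathrm C_m^{-1}v}\in\big[\alpha_m\min_jc_{m,j},\ \alpha_m\max_jc_{m,j}\big].
$$
Since $a_n\asymp(n+1)^{\gamma-1}$ and $b_n\asymp(n+1)^{2\gamma-1}$, it follows that
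$$
\log\sigma_{m,m}=\tfrac12\log\alpha_m+O(\log m)\qquad\text{as }m\to\infty. \tag{3}
$$

**Remark** (*The range of $\gamma$*). HH write $\gamma>-1/2$, but the model is defined only for $\gamma>0$. The weight $w_2$ is undefined at $\gamma=0$. For $-1/2<\gamma<0$ it is negative, and so is $\det(\mathrm C_2\mathrm A_2)$, because $c_{2,1}=\gamma/(2\gamma+1)$ and $c_{2,0}=c_{2,2}\neq0$. Passing to $|w_2|$ does not help: the function $(1-|z|^2)^{-1}$ is then square integrable, while its integral over every chord is infinite. Theorem 3.1 does not involve $\gamma$.

## 3. Minimax and efficient estimation

### 3.1. Exponentially decaying singular values

The main theorem holds in every model of the form (1). Throughout, $\ell=\log(1/\varepsilon)$.

**Theorem 3.1** (Hohmann and Holzmann, 2015). *Assume that, for some $\rho_1,\rho_2\in\mathbb R$ and $\tau_1\ge\tau_2>0$,*
$$
m^{\rho_1}e^{-\tau_1m}\lesssim\sigma_{m,m}\lesssim m^{\rho_2}e^{-\tau_2m}\qquad\text{as }m\to\infty. \tag{4}
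$$
*Fix $\delta\in(0,1)$ and let $M=\lfloor\tau_1^{-1}\ell(1-\ell^{-\delta})\rfloor$. Then, for all $\kappa,L>0$ and $i=1,2$, as $\varepsilon\to0$,*
$$
(1+o(1))\,L\Big(\frac{\tau_2}{\ell}\Big)^{2\kappa}\le r_\varepsilon(\Theta_i)\le\sup_{\theta\in\Theta_i}R_\varepsilon(\hat\theta^M,\theta)\le(1+o(1))\,L\Big(\frac{\tau_1}{\ell}\Big)^{2\kappa}. \tag{5}
$$
*If $\tau_1=\tau_2=\tau$, then $r_\varepsilon(\Theta_i)\sim\tau^{2\kappa}L\ell^{-2\kappa}$, and $\hat\theta^M$ is asymptotically efficient on both ellipsoids for all $\kappa$ and $L$ simultaneously.*

The reason is that coordinates slightly beyond the level $\ell/\tau_2$ are invisible in the data. If the whole budget $L$ is spent on one such coordinate, its sign cannot be recovered, and its square already equals the left side of (5).

### 3.2. Limited angle Radon transform

For $0<\eta<\pi/2$ let
$$
\xi(\eta)=2\log\cot\frac\eta2=\log\frac{1+\cos\eta}{1-\cos\eta}.
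$$
This is the constant in formula (22) of HH, since $1-\cos(\pi-2\eta)=2\cos^2\eta$.

**Proposition 3.2.** *If $\lambda=\mathbf 1_{[-\eta,\eta]}$, then for all $m\ge0$,*
$$
\frac{\sin\eta}{4(m+1)^2}\le\alpha_m\,e^{\xi(\eta)m}\le(m+1)^3 .
$$

**Corollary 3.3.** *Let $\gamma>0$ and $0<\eta_1\le\eta_2<\pi/2$. Suppose that $\lambda$ is bounded, is bounded away from zero on $[-\eta_1,\eta_1]$, and vanishes outside $[-\eta_2,\eta_2]$. Then (5) holds with $\tau_1=\xi(\eta_1)/2$ and $\tau_2=\xi(\eta_2)/2$. In particular, for $\lambda=\mathbf 1_{[-\eta,\eta]}$,*
$$
r_\varepsilon(\Theta_i)\sim L\Big(\frac{\log\cot(\eta/2)}{\log(1/\varepsilon)}\Big)^{2\kappa},\qquad i=1,2,
$$
*and the projection estimator attains this risk without knowledge of $\kappa$ or $L$.*

## 4. Concluding remarks

- The lower bound uses only the points $\pm\sqrt L(m+1)^{-\kappa}$ on the axes $(m,m)$. Theorem 3.1 therefore holds on every subset of $\Theta_1$ containing these points, convex or not.
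- The proof also gives a remainder. If $\tau_1=\tau_2=\tau$, taking $D$ in Section A.1 to be a sufficiently large multiple of $\log\ell$ yields $r_\varepsilon(\Theta_i)=L(\tau/\ell)^{2\kappa}\big(1+O(\ell^{-1}\log\ell)\big)$.
- HH have separate results for polynomially decaying singular values, in their Sections 3.2 and 3.3. There the variance contributes to the constant, and we do not treat that case.

## A. Proofs

### A.1. Proof for Section 3.1

*Proof of Theorem 3.1.* By (4), there are $K,b>0$ such that
$$
K^{-1}(m+1)^{-b}e^{-\tau_1m}\le\sigma_{m,m}\le K(m+1)^be^{-\tau_2m}\qquad\text{for all }m\ge0 .
$$
Put $D=\ell^{1-\delta}$, so that $M=\lfloor(\ell-D)/\tau_1\rfloor$, and let $N=\lceil(\ell+D)/\tau_2\rceil$. Then $M\sim\ell/\tau_1$ and $N\sim\ell/\tau_2$, while $e^{-D}$ tends to zero faster than every power of $1/\ell$.

*Lower bound.* Let
$$
a=\sqrt L\,(N+1)^{-\kappa},\qquad t=a\,\sigma_{N,N}/\varepsilon\le\sqrt L\,K(N+1)^be^{-D}\longrightarrow0 .
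$$
Let $\theta^\pm$ have the entry $\pm a$ at $(N,N)$ and zeros elsewhere. Both points lie in $\Theta_2\subset\Theta_1$. Relative to the law of the data under $\theta=0$, the laws under $\theta^\pm$ have densities
$$
p_\pm=\exp\big(\pm t\,\sigma_{N,N}Y_{N,N}/\varepsilon-t^2/2\big).
$$
Thus $\sqrt{p_+p_-}=e^{-t^2/2}$. For any estimator $\hat\theta$, the triangle and Cauchy–Schwarz inequalities, with $\mathrm E_0p_\pm=1$, give
$$
\begin{aligned}
2a\,e^{-t^2/2}&\le \mathrm E_0\big[|\hat\theta_{N,N}-a|\sqrt{p_+p_-}\big]+\mathrm E_0\big[|\hat\theta_{N,N}+a|\sqrt{p_+p_-}\big]\\
&\le R_\varepsilon(\hat\theta,\theta^+)^{1/2}+R_\varepsilon(\hat\theta,\theta^-)^{1/2}.
\end{aligned}
$$
Hence $r_\varepsilon(\Theta_i)\ge a^2e^{-t^2}\sim L(\tau_2/\ell)^{2\kappa}$.

*Upper bound.* This is the usual bias–variance computation, as in HH. At most $(M+1)^2$ coordinates are retained, so for every $\theta\in\Theta_1$,
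$$
R_\varepsilon(\hat\theta^M,\theta)=\sum_{m>M}\sum_{l=0}^m\theta_{m,l}^2+\varepsilon^2\sum_{m\le M}\sum_{l=0}^m\sigma_{m,l}^{-2}\le\frac{L}{(M+1)^{2\kappa}}+K^2(M+1)^{2b+2}e^{-2D}.
$$
The right side is $(1+o(1))L(\tau_1/\ell)^{2\kappa}$. □

### A.2. Proofs for Section 3.2

*Proof of Proposition 3.2.* Put $q=\cot(\eta/2)>1$, so that $q^2=e^{\xi(\eta)}$ and $(q+q^{-1})/2=1/\sin\eta$. The Chebyshev polynomials of the second kind are given by
$$
U_n\big((y+y^{-1})/2\big)=y^n+y^{n-2}+\dots+y^{-n}.
$$
Taking $|y|=1$, or $y$ real with $1\le|y|\le q$, shows that
$$
|U_n|\le n+1\ \text{ on }[-1,1],\qquad |U_n|\le(n+1)q^n\ \text{ on }\Big[\frac{-1}{\sin\eta},\frac1{\sin\eta}\Big],\qquad U_n\Big(\frac1{\sin\eta}\Big)\ge q^n. \tag{6}
$$
Moreover, $U_n(\cos t)\sin t=\sin((n+1)t)$. Hence the $U_n$ are orthonormal for the weight $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$, and $|U_n(x)|\sqrt{1-x^2}\le1$ there.

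*Upper bound.* Since $U_m$ has degree $m$ and the parity of $m$, we can write
$$
U_m(\sin\varphi/\sin\eta)=\sum_{j=0}^mv_jh_{m,j}(\varphi).
$$
By (2) and (6), $v^*\mathrm A_mv\le(m+1)^2$. Evaluation at $\varphi=\pi/2$ and the Cauchy–Schwarz inequality give $q^{2m}\le(m+1)\|v\|^2$. Thus $\alpha_m\le(m+1)^3q^{-2m}$.

*Lower bound.* Given any $v$, let $h=\sum_jv_jh_{m,j}$ and $H(\varphi)=\big(|h(\varphi)|^2+|h(-\varphi)|^2\big)/2$. The function $H$ is nonnegative, has mean $\|v\|^2$ over $[-\pi/2,\pi/2]$, and is a linear combination of $\cos2n\varphi$ for $0\le n\le m$. It is therefore a polynomial in $\sin\varphi$ of degree at most $2m$, say
$$
H(\varphi)=Q(\sin\varphi/\sin\eta),\qquad Q=\sum_{n=0}^{2m}Q_nU_n .
$$
By orthonormality and (2), the coefficients satisfy
$$
|Q_n|\le\frac2\pi\int_{-1}^1Q(x)\,dx=\frac{2}{\pi\sin\eta}\int_{-\eta}^{\eta}H(\varphi)\cos\varphi\,d\varphi\le\frac{2\,v^*\mathrm A_mv}{\sin\eta}.
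$$
Using (6) and $\sum_{n=0}^{2m}(n+1)\le2(m+1)^2$, we conclude that
$$
\|v\|^2\le\max H\le\frac{4(m+1)^2q^{2m}}{\sin\eta}\,v^*\mathrm A_mv .\qquad\square
$$

*Proof of Corollary 3.3.* We have $c\mathbf 1_{[-\eta_1,\eta_1]}\le\lambda\le c'\mathbf 1_{[-\eta_2,\eta_2]}$ for some $c,c'>0$. The form (2) is monotone in $\lambda$, so Proposition 3.2 gives
$$
m^{-2}e^{-\xi(\eta_1)m}\lesssim\alpha_m\lesssim m^3e^{-\xi(\eta_2)m}.
$$
By (3), condition (4) holds with $\tau_j=\xi(\eta_j)/2$, and Theorem 3.1 applies. □

## B. The singular value decomposition

Consider the probability measures $d\nu_1=ds/w_1$ on $[-1,1]$ and $d\nu_2=dx\,dy/w_2$ on $B_1(0)$. Division by $w_2$ maps $L_2(\nu_2)$ isometrically onto $L_2(\mu_2)$. Likewise, division by $w_1$ maps $L_2(\nu_1)$ isometrically onto $L_2(w_1\,ds)$.

We need the values at $1$ and the orthogonality relations of the Gegenbauer and Jacobi polynomials (Szegő, 1967, Sections 4.1, 4.3 and 4.7). These read
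$$
C_m^\gamma(1)=b_m,\qquad \langle C_m^\gamma,C_n^\gamma\rangle_{\nu_1}=d_m\delta_{mn},\qquad d_m:=\frac{\gamma\,b_m}{m+\gamma},
$$
and, for integers $n\ge0$,
$$
P_j^{(\gamma-1,n)}(1)=a_j,\qquad
\int_0^1\big(P_j^{(\gamma-1,n)}P_{j'}^{(\gamma-1,n)}\big)(2t-1)\;t^n(1-t)^{\gamma-1}dt=\frac{a_j\,\delta_{jj'}}{(2j+n+\gamma)\,a_{j+n}}.
$$
For $0\le j\le m/2$ define the disc polynomials
$$
Z_{m,j}(z)=a_{m-j}\,\bar z^{\,m-2j}P_j^{(\gamma-1,m-2j)}(2|z|^2-1),\qquad Z_{m,m-j}=\overline{Z_{m,j}} .
$$
In the coordinates $z=\sqrt t\,e^{i\vartheta}$ we have $d\nu_2=\gamma(1-t)^{\gamma-1}dt\,d\vartheta/(2\pi)$. Disc polynomials with different frequencies $2j-m$ are orthogonal by integration in $\vartheta$. For equal frequencies the Jacobi relation applies. Thus, for all $0\le j\le m$,
$$
Z_{m,j}(e^{i\varphi})=b_mc_{m,j}\,h_{m,j}(\varphi),\qquad
\langle Z_{m,j},Z_{m',j'}\rangle_{\nu_2}=d_mc_{m,j}\,\delta_{mm'}\delta_{jj'}. \tag{7}
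$$
By counting dimensions, the $Z_{m,j}$ with $m\le n$ span the polynomials in $(x,y)$ of degree at most $n$. In particular, $Z_{m,j}$ is orthogonal to all polynomials of degree less than $m$. Set
$$
e_{m,j}=\frac{Z_{m,j}}{w_2\sqrt{d_mc_{m,j}}},\qquad g_m=\frac{C_m^\gamma}{w_1\sqrt{d_m}} .
$$
Polynomials are dense in $L_2(\nu_2)$, so the $e_{m,j}$ form an orthonormal basis of $L_2(\mu_2)$. The $g_m$ are orthonormal in $L_2(w_1\,ds)$.

**Theorem B.1** (Hohmann and Holzmann, 2015). *Let $u_{m,0},\dots,u_{m,m}$ be orthonormal eigenvectors of $\mathrm G_m$, with eigenvalues $\beta_{m,0}\ge\dots\ge\beta_{m,m}>0$. Put $\sigma_{m,l}=\sqrt{\pi\beta_{m,l}}$ and*
$$
\Psi_{m,l}=\sum_{j=0}^mu_{m,l}^{(j)}e_{m,j},\qquad
\Phi_{m,l}(\varphi,s)=\frac{g_m(s)}{\sigma_{m,l}}\sum_{j=0}^m\sqrt{c_{m,j}}\,u_{m,l}^{(j)}h_{m,j}(\varphi). \tag{8}
$$
*Then $\mathrm R:L_2(\mu_2)\to L_2(\mu_1)$ is bounded. The $\Psi_{m,l}$ form an orthonormal basis of $L_2(\mu_2)$, the $\Phi_{m,l}$ form an orthonormal basis of the closure of the range of $\mathrm R$, and*
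$$
\mathrm R\Psi_{m,l}=\sigma_{m,l}\Phi_{m,l},\qquad \mathrm R^*\Phi_{m,l}=\sigma_{m,l}\Psi_{m,l}.
$$
*In particular, $\mathrm R$ is injective, and $f=\sum_{m\ge l\ge0}\sigma_{m,l}^{-1}\langle\mathrm Rf,\Phi_{m,l}\rangle_{\mu_1}\Psi_{m,l}$ for all $f\in L_2(\mu_2)$. The eigenvectors can be chosen so that all singular functions are real.*

*Proof. Step 1: $\mathrm R$ averages over chords.* For $p\in L_2(\nu_2)$ let $E_\varphi p(s)=w_1(s)\,\mathrm R(p/w_2)(\varphi,s)$. The substitution $t=u\sqrt{1-s^2}$ gives
$$
E_\varphi p(s)=\frac{\Gamma(\gamma+1/2)}{\sqrt\pi\,\Gamma(\gamma)}\int_{-1}^1p\Big(e^{i\varphi}\big(s+iu\sqrt{1-s^2}\big)\Big)(1-u^2)^{\gamma-1}du, \tag{9}
$$
which is an average against a symmetric probability density. By Fubini's theorem, for $p\in L_1(\nu_2)$ and bounded $g$,
$$
\int (E_\varphi p)\,g\,d\nu_1=\int p(x+iy)\,g(x\cos\varphi+y\sin\varphi)\,d\nu_2 . \tag{10}
$$
Since $|E_\varphi p|^2\le E_\varphi|p|^2$, applying (10) to $|p|^2$ and $g=1$ shows that $\|E_\varphi p\|_{\nu_1}\le\|p\|_{\nu_2}$. Squaring and integrating against $\lambda$ gives $\|\mathrm R\|^2\le\int\lambda$.

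*Step 2: The image of the basis.* Take $p=Z_{m,j}$ in (9). Odd powers of $u\sqrt{1-s^2}$ integrate to zero, so $E_\varphi Z_{m,j}$ is a polynomial in $s$ of degree at most $m$. By (10), it is orthogonal in $L_2(\nu_1)$ to all polynomials of degree less than $m$. It is therefore a multiple of $C_m^\gamma$. At $s=1$ the right side of (9) equals $Z_{m,j}(e^{i\varphi})$, so by (7) the multiple is $c_{m,j}h_{m,j}(\varphi)$. After normalization,
$$
\mathrm Re_{m,j}(\varphi,s)=\sqrt{c_{m,j}}\;h_{m,j}(\varphi)\,g_m(s). \tag{11}
$$

*Step 3: The Gram matrix.* By (11), the images of the spaces $\mathcal H_m=\operatorname{lin}\{e_{m,0},\dots,e_{m,m}\}$ are mutually orthogonal in $L_2(\mu_1)$. Within one such space, (2) and (11) give
$$
\Big\langle \mathrm R\sum_jv_je_{m,j},\ \mathrm R\sum_j\tilde v_je_{m,j}\Big\rangle_{\mu_1}=\pi\,\tilde v^*\mathrm G_mv .
$$
Hence the functions $\Phi_{m,l}=\mathrm R\Psi_{m,l}/\sigma_{m,l}$ are orthonormal. The $\Psi_{m,l}$ form an orthonormal basis, since they arise from the $e_{m,j}$ by a unitary change of basis in each $\mathcal H_m$. By continuity,
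$$
\mathrm Rf=\sum_{m\ge l\ge0}\sigma_{m,l}\langle f,\Psi_{m,l}\rangle_{\mu_2}\Phi_{m,l},
$$
and the statements on the range, the adjoint and the inverse follow.

Finally, $\overline{e_{m,j}}=e_{m,m-j}$, so $\mathcal H_m$ is spanned by its real elements. On these, the form $\langle\mathrm Rf,\mathrm R\tilde f\rangle_{\mu_1}$ is real and symmetric. It therefore has a real orthonormal eigenbasis, whose image under $\mathrm R$ is real as well. □

**Remark.** The explicit formulas of HH are a special choice in (8). Write $\mathrm A_m=\mathrm V\Lambda\mathrm V^*$ with $\mathrm V$ unitary and $\Lambda$ diagonal, and put $\mathrm S=\Lambda^{1/2}\mathrm V^*\mathrm C_m^{1/2}$. Then $\mathrm S^*\mathrm S=\mathrm G_m$, while $\mathrm S\mathrm S^*$ is their matrix (45). Its orthonormal eigenvectors $\mathrm w_{m,l}$ give the admissible choice $u_{m,l}=\sqrt{\beta_{m,l}}\,\mathrm S^{-1}\mathrm w_{m,l}$. Their functions $\widetilde\Psi_{m,j}$ equal $\pi Z_{m,j}/w_2$, where for $j>m/2$ the negative Jacobi parameter is converted by formula (4.22.2) of Szegő (1967). With these substitutions, (8) becomes their formulas (49) and (47).
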